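# Heavy Flows in a Small Subgraph: An $m^{1/3+\varepsilon}$-Approximation With Applications to Fixed-Charge Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**—Heavy Nodes in a Small Neighborhood (HNSN) finds small groups of accounts that move much money in a graph with two or three layers. We study its counterpart for paths of any length: given a directed network with $m$ arcs, capacities and costs, find a subgraph maximizing the ratio of its maximum $s$–$t$ flow to its cost. For every fixed $\varepsilon>0$, we give a randomized polynomial-time $O(m^{1/3+\varepsilon})$-approximation. It yields an $O(m^{1/3+\varepsilon}\log(2D))$-approximation for the classical fixed-charge flow problem with integer demand $D$, also known as minimum edge-cost flow or single-pair capacitated network design. The demand is met in full and no capacity is violated. To our knowledge, the best published ratio is $O(\min\{m,D\})$, and no $o(m)$ ratio has been published even for polynomially bounded $D$. The same guarantee holds for minimum-cost integral flow with arbitrary nondecreasing arc costs. For temporal networks with $m$ transactions, in which each account is paid for once, we obtain ratio $O(m^{2/3+\varepsilon})$. The algorithm samples pieces of flow that do not fit together exactly, and we prove that their mismatches do not accumulate along long paths.

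**Index Terms**—Fixed-charge flow, capacitated network design, dense subgraph discovery, approximation algorithms, money laundering detection.

## I. INTRODUCTION

The fixed-charge flow problem [1, ND32] asks for a cheapest set of arcs that can carry a given amount of flow. An arc is paid for in full however little of it is used. Throughout, a *network* is a directed multigraph $G=(V,E)$ with $m$ arcs, a source $s$, a sink $t$, integer capacities $u_e\ge0$ and rational costs $c_e\ge0$. For $H\subseteq E$, let $c(H)$ be its cost and $\lambda(H)$ the value of a maximum $s$–$t$ flow in it.

*Problem 1 (FIXED-CHARGE FLOW, FCF):* Given a network and an integer $D$ with $1\le D\le\lambda(E)$, find $H\subseteq E$ with $\lambda(H)\ge D$ and minimum $c(H)$. We denote the minimum by $\mathrm{OPT}(D)$.

The published ratios for FCF are $O(\min\{m,D\})$ and a bound in terms of the largest minimal cut, which can also be $\Theta(m)$ [2], [3], [4]. The lack of an $o(m)$ ratio for capacitated network design, even in restricted settings, is pointed out in [5], [6].

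We approach FCF through its ratio version. Li et al. [7] introduced HNSN, which asks for a set $S$ on one side of a bipartite graph maximizing $w(S)/|N(S)|$, its weight per neighbor. They solved it exactly and used it to detect money laundering. They closed by asking for HNSN-like problems on general graphs, where money follows longer paths, and on temporal graphs. When paths are long, the natural weight of a subgraph is the flow it can carry.

*Problem 2 (HEAVY FLOW IN A SMALL SUBGRAPH, HFSS):* Given a network with $\lambda(E)>0$, find $H\subseteq E$ with $\lambda(H)>0$ maximizing $\lambda(H)/c(H)$. The ratio is $\infty$ if $c(H)=0$.

Costs on vertices are covered by splitting each vertex into an arc.

*Example 1:* Each of $j$ source accounts pays one unit to each of $j$ target accounts, and every account costs 1. The whole graph has ratio $j/2$, whereas a single path has ratio $1/2$. Thus, paths cannot be priced separately.

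We consider three applications.

*A.1 Network design:* Arcs are links with installation costs, and a required amount must be shipped.

*A.2 Flows with nonlinear costs:* The cost of an arc is a nondecreasing function of its flow, such as a setup cost plus a volume discount.

*A.3 Money laundering detection:* Arcs are transactions. We seek few accounts through which much money can pass, possibly respecting the order of the transactions in time.

**Contributions.** Fix $\varepsilon\in(0,1)$. Our algorithms are randomized, always meet their guarantees, and run in expected time $m^{O(1/\varepsilon)}$ times a polynomial in the input length. Constants in approximation ratios depend on $\varepsilon$.

1. We design RelayRound, which finds $H$ with $\lambda(H)\ge D/96$ and $c(H)=O(m^{1/3+\varepsilon})\,\mathrm{OPT}(D)$ (Theorem 1). This gives an $O(m^{1/3+\varepsilon})$-approximation for HFSS (Theorem 2).

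2. We obtain an $O(m^{1/3+\varepsilon}\log(2D))$-approximation for FCF, in directed and undirected graphs (Theorem 3), and for flows with nondecreasing costs (Theorem 4). The ratio is $o(m)$ whenever $\log D=O(m^{2/3-2\varepsilon})$.

3. We obtain ratio $O(m^{2/3+\varepsilon})$ when many arcs share one charge. This setting includes HNSN and temporal transaction networks (Theorem 5). We also observe that paths of three transactions already encode a minimum $k$ union problem (Proposition 1).

**TABLE I. Summary of the guarantees**

| Problem | Ratio |
|---|---|
| HFSS | $O(m^{1/3+\varepsilon})$ |
| FCF | $O(m^{1/3+\varepsilon}\log(2D))$ |
| Integral flow with nondecreasing arc costs | $O(m^{1/3+\varepsilon}\log(2D))$ |
| HFSS with shared charges, including temporal networks | $O(m^{2/3+\varepsilon})$ |

The exponent $1/3$ comes from balancing two devices. Scale the demand to $\Theta(m)$ units and fix a threshold $A$. We reorganize the flow that travels in multiples of $A$ into series–parallel pieces, paying for each arc about $\sqrt{m/A}$ times. We cut the remainders open, so that each piece may pick up or drop one unit at every vertex. This pays for each arc about $A$ times. A linear program makes the pieces fit together on average, and we sample from it. The sampled pieces do not conserve flow, but we show that every cut still keeps enough capacity. The two charges are equal at $A=m^{1/3}$.

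**Organization.** Section II presents the linear program, and Section III bounds its value. Section IV proves the sampling lemma, and Section V presents RelayRound. Section VI treats A.1 and A.2, and Section VII treats A.3. Section VIII reviews related work, and Section IX concludes.

## II. A LINEAR PROGRAM OVER RELAYS

*Preprocessing.* Delete loops and isolated vertices, and put $W=3m$. Subdivide every arc at a new *midpoint*, giving each half the capacity of the arc and half its cost. Replace each capacity $u_e$ by $\min\{W,\lfloor 2Wu_e/D\rfloor\}$. Until the proof of Theorem 1, $(V,E)$ denotes this network, so $|V|,|E|\le W$.

Every $s$–$t$ cut of an optimal solution now has capacity at least $\min\{W,2W-|E|\}\ge W$. Hence there is an integral acyclic $s$–$t$ flow $f$ of value $W$ whose support costs at most $\mathrm{OPT}(D)$.

Add two vertices $\sigma,\tau$ and, for each $v\in V$, free *terminal arcs* $(\sigma,v)$ and $(v,\tau)$ of capacity $\rho_v$. Here $\rho_s=\rho_t=W$ and $\rho_v=1$ otherwise, so $\rho(V)\le3W$. Let $E^+$ be the enlarged arc set. Put
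$$B=\lceil W^{\varepsilon/2}\rceil,\qquad d=\lfloor\log_B(2W)\rfloor=O(1/\varepsilon).$$

*Definition 1:* Let $i\ge0$, and let $x\in V\cup\{\sigma\}$ and $y\in V\cup\{\tau\}$ be distinct.

- An *$i$-link* from $x$ to $y$, where $(x,y)\ne(\sigma,\tau)$, is either an arc of $E^+$ from $x$ to $y$ (a *plain link*) or a multiset of $B$ $(i-1)$-chains from $x$ to $y$ (a *bundle*, possible for $i\ge1$).
- An *$i$-chain* from $x$ to $y$ is a walk from $x$ to $y$ made of at most $W+1$ $i$-links.
- A *relay* is a chain from $\sigma$ to $\tau$.

A plain $i$-link on $e$ has *load* $B^i\mathbf 1_e$ and *price* $c_e$. Loads and prices of bundles and chains are the sums over their parts. Thus, the load of an $i$-link or $i$-chain is a flow of *value* $B^i$ between its endpoints. A chain is *admissible* if every link occurring in it, at any depth, has load at most $u$.

*The cones.* We define cones $\mathcal L_i(x,y)$ for links and $\mathcal C_i(x,y)$ for chains. Their points are triples $(\theta,\ell,p)$ of a mass, a load and a price. Put $\mathcal C_{-1}(x,y)=\{0\}$.

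A triple belongs to $\mathcal L_i(x,y)$ if it can be written as
$$(\theta',B\ell',Bp')+\sum_e\theta_e\,(1,B^i\mathbf 1_e,c_e),$$
where $(\theta',\ell',p')\in\mathcal C_{i-1}(x,y)$ and $B\ell'\le\theta'u$. The sum ranges over the arcs $e$ from $x$ to $y$ with $u_e\ge B^i$, and $\theta_e\ge0$.

For chains, consider the layered graph with an arc from $(v,j-1)$ to $(v',j)$ for each $1\le j\le W+1$ and each pair $(v,v')$ allowed for a link. Assign to each such arc a point of $\mathcal L_i(v,v')$. Suppose that the masses form a flow of value $\theta$ from $(x,0)$ to the vertices $(y,j)$, and let $\ell$ and $p$ be the total load and price. The cone $\mathcal C_i(x,y)$ consists of the triples $(\theta,\ell,p)$ obtained in this way. By induction, mass zero forces zero load and zero price.

Our program has a point $(\theta_i,\ell^i,p^i)\in\mathcal C_i(\sigma,\tau)$ for each $0\le i\le d$. With $\ell=\sum_i\ell^i$, it is
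$$
\begin{aligned}
\min\ &\textstyle\sum_i p^i &&&&\text{(1a)}\\
\text{s.t. }&\ell_e\le u_e, && e\in E &&\text{(1b)}\\
&\ell_{(\sigma,v)}\le W, && v\in V &&\text{(1c)}\\
&\ell_{(\sigma,v)}-\ell_{(v,\tau)}=W(\mathbf 1[v=s]-\mathbf 1[v=t]), && v\in V. &&\text{(1d)}
\end{aligned}
$$
Let LP be its optimal value. Each level multiplies the size of the formulation by $W^{O(1)}$, so the program has size $W^{O(d)}$. Note that capacity $\rho_v$ restricts each link, while the total terminal load may reach $W$.

*Lemma 1:* (I) An admissible $i$-chain from $x$ to $y$ with load $\ell$ and price $p$ satisfies $(1,\ell,p)\in\mathcal C_i(x,y)$. (II) From a representation of $(\theta,\ell,p)\in\mathcal C_i(x,y)$ with $\theta>0$, one can draw a random $i$-chain with expected load $\ell/\theta$ and expected price $p/\theta$. Its plain links have load at most $u$. Each of its bundles is drawn as $B$ independent chains whose total expected load is at most $u$.

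*Proof:* Use induction on $i$. For (I), represent a bundle by the average of the points of its $B$ chains, and a chain by a unit flow along a path of the layered graph.

For (II), decompose the layered flow into paths and pick one with probability proportional to its value. On each of its arcs, pick a plain link or a bundle with probabilities proportional to the masses $\theta_e$ and $\theta'$. For a bundle, draw $B$ independent chains from $(\theta',\ell',p')$. Their total expected load is $B\ell'/\theta'\le u$. The stated expectations follow by linearity. □

## III. UNFOLDING AN OPTIMAL FLOW

We show that the program has a cheap solution by rewriting $f$ as a sum of admissible relays. This construction is used only in the analysis.

Let $A=B^{i_0}$ be the largest power of $B$ that is at most $W^{1/3}$, and let $w=W/A\le BW^{2/3}$. Order $V$ topologically for the support of $f$. Temporarily replace $\sigma$ by *source copies* $\sigma_1,\dots,\sigma_A$, placed before $V$, and $\tau$ by *sink copies* $\tau_1,\dots,\tau_A$, placed after $V$. Each copy has its own terminal arcs. A chain is *closed* if it runs from a source copy to a sink copy, and *open* otherwise.

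*Initial state.* We maintain a vector $g\ge0$ of *raw flow* on $E$, and a collection of chains and bundles. Consider a subdivided arc $x\to z\to y$, and let $r_z$ be its flow modulo $A$. For $k=1,\dots,r_z$, create the 0-chains
$$\sigma_k\to z\to y\qquad\text{and}\qquad x\to z\to\tau_k .$$
Set $g=f-r_z$ on both halves. Also create $W$ 0-chains $\sigma_1\to s$ and $W$ 0-chains $t\to\tau_1$.

Let $f^+$ be $g$ plus the total load of the collection. It equals $f$ on $E$, and it is at most 1 on each terminal arc at a midpoint. It is conserved at each $v\in V$, and at most $2W$ units enter $v$. All operations below preserve $f^+$. In particular, every chain moves forward in the order, and so has at most $W+1$ links.

*Trunks.* The construction has stages $i=0,\dots,d$. In stage $i$, all open chains have level $i$, and we use the *thickness* $\varphi=\max\{A,B^{i+1}\}$. We will ensure that $g$ is a multiple of $\varphi$. In stages $i\ge i_0$ we also keep a *pool* of bundles of value $\varphi$. The *thick graph* $T$ has $g_e/\varphi$ copies of each arc $e$ and one edge for each pooled bundle.

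To *join* is to concatenate an open chain ending at some $v\in V$ with one starting at $v$. Suppose that no join is possible, and put $q=\varphi/B^i$. If the out-degree of $v\in V$ in $T$ exceeds its in-degree by $k\ge0$, conservation shows that exactly $kq$ open chains end at $v$ and none starts there. The symmetric statement holds when the in-degree is larger.

Decompose the acyclic graph $T$ into paths, called *trunks*, so that no vertex is both the start of a trunk and the end of one. We can then distribute the endpoints in $V$ of the open chains among the trunks. A trunk starting in $V$ gets a *front group* of $q$ chains that end at its first vertex. A trunk ending in $V$ gets a *rear group* of $q$ chains that start at its last vertex.

To *advance* a trunk that starts in $V$, remove its first edge from $T$ and split it into $q$ $i$-chains. A copy of an arc becomes $q$ new plain links, and a bundle becomes its $B$ chains. Append one of these to each chain of the front group. If the trunk becomes empty and has a rear group, join its front chains to its rear chains in pairs. To *retreat* a trunk is the symmetric operation at its last edge. Both operations keep $g$ a multiple of $\varphi$.

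*Lemma 2 (Low levels):* The stages $i<i_0$ can be performed so that afterwards $g$ is a multiple of $A$ and all open chains have level $i_0$. Each stage creates at most $2AB$ plain links on each arc.

*Proof:* We maintain that every open chain starts at a source copy or ends at a sink copy. This holds initially, and it is preserved by joining, advancing and retreating. In stage $i$, join as long as possible and form trunks. Here $q=A/B^i$ is a multiple of $B$.

Visit the vertices $v\in V$ in topological order. Consider the trunks that currently start at $v$. Arrange their front chains into *batches* of $B$ chains with a common source copy. At most $A(B-1)$ chains are left over. Redistribute the chains among these trunks so that as many front groups as possible consist of whole batches. The other trunks hold fewer than $A(B-1)+q\le AB$ front chains in total. Advance those trunks.

After this sweep, every surviving trunk has a front group made of batches. Now sweep in reverse order, batching rear chains by sink copy and retreating trunks in the same way. A trunk that vanishes takes only its own two groups with it, so the batches of other trunks are unaffected.

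Finally, turn every surviving batch into a bundle, which is an $(i+1)$-chain with one link. Each sweep creates fewer than $AB$ plain links on any arc. □

*Lemma 3 (High levels):* The stages $i_0\le i\le d$ can be performed so that afterwards $g=0$ and only closed chains remain. Each stage creates $O(B(\sqrt w+A)\log W)$ plain links on each arc.

*Proof:* At the start of stage $i$, the vector $g$ is a multiple of $B^i$ and the pool is empty. Convert the remainder of each $g_e$ modulo $B^{i+1}$ into fewer than $B$ open $i$-chains, each a single plain link. Join as long as possible. Now $q=B$.

Let $Q$ be $1/B$ times the number of endpoints in $V$ of open chains. Equivalently, $Q$ is the number of trunk endpoints in $V$, so it is an integer and $Q\le2W^2$. Put $\Theta=8\sqrt w+4A$. While $Q>0$, form trunks and perform the following round.

1. Visit the vertices $v\in V$ in topological order. If fewer than $\Theta$ trunks currently start at $v$, advance them all. Otherwise, call $v$ a *hub*.
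2. Do the same in reverse order, counting the trunks that end at $v$ and retreating them.
3. As long as $B$ open chains have the same start and the same end, move them to the pool as a bundle. Then join as long as possible.

A round creates at most $2\Theta B$ plain links on any arc. We show that it halves $Q$.

Each hub stops at least $\Theta$ trunk endpoints, and each endpoint is stopped at most once. Hence there are $J\le Q/\Theta$ hubs. After Step 2, all endpoints in $V$ of open chains are hubs. We count the distinct pairs (start, end) of these chains.

At most $2AJ$ pairs involve a source or sink copy. For the others, number the hubs in topological order and call the difference of the two numbers the *span*. A chain between two hubs uses no terminal arc. It therefore sends $B^i\ge A$ units of $f$ across each gap between consecutive hubs that it spans. Since $f$ sends at most $W$ units across any gap, the spans of these chains sum to at most $Jw$. Thus, at most $J\sqrt w$ pairs have span greater than $\sqrt w$. Trivially, at most $J\sqrt w$ pairs have span at most $\sqrt w$.

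Step 3 leaves fewer than $B$ chains for each pair, and joining only removes endpoints. The new value of $Q$ is therefore at most
$$2\cdot2J\sqrt w+2AJ\le\frac{Q}{\Theta}\,(4\sqrt w+2A)=\frac Q2 .$$

After $O(\log W)$ rounds, no open $i$-chain remains. The pooled bundles become the open chains of stage $i+1$. In stage $d$ we have $B^{d+1}>2W$, so neither raw flow nor a pooled bundle can remain. □

*Lemma 4 (Upper bound):* Program (1) is feasible, and $\mathrm{LP}=O(d\,B^{3/2}W^{1/3}\log W)\,\mathrm{OPT}(D)$.

*Proof:* Apply Lemmas 2 and 3, and identify the copies with $\sigma$ and $\tau$ again. The closed chains become relays.

These relays are admissible. Indeed, each link had load at most $f^+$ and touched at most one source copy and one sink copy. So its load is at most $f$ on $E$, and at most $\rho_v$ on each terminal arc at $v$.

By Lemma 1(I), summing the points of the relays of each level gives a point of $\mathcal C_i(\sigma,\tau)$. The total load equals $f$ on $E$. It equals $r_z$ on both terminal arcs at a midpoint $z$, equals $W$ on $(\sigma,s)$ and $(t,\tau)$, and is zero on the other terminal arcs. So (1b)–(1d) hold.

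Plain links are never duplicated. Each arc of the support of $f$ receives fewer than $A$ of them initially and $O(B(\sqrt w+A)\log W)$ in each stage. Other arcs of $E$ receive none. Finally, $\sqrt w+A=O(\sqrt B\,W^{1/3})$. □

## IV. A SAMPLING LEMMA FOR UNBALANCED FLOWS

A relay picks up a vector $\alpha$ of flow on $V$ and drops a vector $\beta$. Independently sampled relays satisfy (1d) only in expectation. The sum of the resulting imbalances over all vertices can far exceed the flow that we want to send. The next lemma bounds their effect on every cut by a much smaller quantity.

We use the following matrix Chernoff bound [8, Theorem 1.1 and Remark 5.3]. If independent positive semidefinite $n\times n$ matrices have norm at most $1/k$ and their sum has expectation $I$, then the least eigenvalue of the sum is below $1/2$ with probability at most $n\exp(-k/8)$.

*Lemma 5 (Sampling):* Let $|V|=n$ and $\rho\in\mathbb R_{>0}^V$. Let $(\alpha_j,\beta_j)$ be finitely many independent random pairs of vectors with $0\le\alpha_j,\beta_j\le\rho$ and $\alpha_j(V)=\beta_j(V)$. Put $b=\sum_j\mathbb E[\alpha_j-\beta_j]$. With probability at least $3/4$, every $S\subseteq V$, with complement $\bar S$, satisfies
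$$\sum_j\min\{\alpha_j(S),\beta_j(\bar S)\}\ \ge\ \frac{b(S)}2-17\rho(V)\ln(8n).$$

*Proof:* Put $\gamma_j=\alpha_j+\beta_j$ and $b_j=\alpha_j-\beta_j$. Define
$$L_j=\operatorname{diag}(\gamma_j)-\gamma_j\gamma_j^{\mathsf T}/\gamma_j(V),$$
with $L_j=0$ if $\gamma_j=0$. This is a graph Laplacian, and $y^{\mathsf T}L_jy=\sum_v\gamma_j(v)(y_v-\bar y)^2$, where $\bar y$ is the $\gamma_j$-weighted mean of $y$. Let $L=\sum_j\mathbb EL_j$, $P=\operatorname{diag}(\rho)$ and $z=\sum_j(b_j-\mathbb Eb_j)$.

Let $x=\mathbf 1_S$. Since $b_j(V)=0$,
$$2\min\{\alpha_j(S),\beta_j(\bar S)\}=\min\{\gamma_j(S),\gamma_j(\bar S)\}+b_j(S)\ge x^{\mathsf T}L_jx+b_j(S).$$
Summing over $j$ gives
$$2\sum_j\min\{\alpha_j(S),\beta_j(\bar S)\}\ge x^{\mathsf T}\Big(\sum_jL_j\Big)x+b(S)+z^{\mathsf T}x.\tag{2}$$

*The quadratic term.* Let $k=\lceil8\ln(8n)\rceil$ and $K=L+2kP$. We have $0\preceq L_j\preceq2P\preceq K/k$. Apply the matrix Chernoff bound to the matrices $L_j$ and $k$ fixed copies of $2P$, all conjugated by $K^{-1/2}$. With probability at least $7/8$, for all $S$,
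$$x^{\mathsf T}\Big(\sum_jL_j\Big)x\ge\tfrac12x^{\mathsf T}Kx-2k\rho(V).\tag{3}$$

*The linear term.* We always have $z^{\mathsf T}x\ge-\frac12x^{\mathsf T}Kx-\frac12z^{\mathsf T}K^{-1}z$. By independence and $K\succeq L+P$, we also have $\mathbb E[z^{\mathsf T}K^{-1}z]\le\sum_j\mathbb E[b_j^{\mathsf T}(L+P)^{-1}b_j]$. We claim that
$$\sum_j\mathbb E\big[b_j^{\mathsf T}(L+P)^{-1}b_j\big]\le4\rho(V)\ln n.\tag{4}$$
Given (4), Markov's inequality yields $z^{\mathsf T}K^{-1}z\le32\rho(V)\ln n$ with probability at least $7/8$. Then (2) and (3) give the lemma, because $k+8\ln n\le17\ln(8n)$.

*Proof of (4).* For $\omega\ge0$, consider the heat kernel $H_\omega=\exp(-\omega P^{-1}L)P^{-1}$. It is deterministic, symmetric, positive semidefinite and entrywise nonnegative. Moreover,
$$H_\omega\rho=\mathbf 1,\qquad H_{2\omega}=H_\omega PH_\omega,\qquad(L+P)^{-1}=\int_0^\infty\exp(-\omega)H_\omega\,d\omega .$$
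Let $h_{v,\omega}$ be column $v$ of $H_\omega$. Then
$$b_j^{\mathsf T}(L+P)^{-1}b_j\le2\int_0^\infty b_j^{\mathsf T}H_{2\omega}b_j\,d\omega=2\sum_v\rho_v\int_0^\infty(b_j^{\mathsf T}h_{v,\omega})^2\,d\omega.\tag{5}$$

Fix $v$. Write $h=h_{v,\omega}$, and let $y=\sqrt h$ entrywise. Since $b_j(V)=0$, we have $b_j^{\mathsf T}h=\sum_ab_j(a)(y_a-\bar y)(y_a+\bar y)$. Using $|b_j|\le\gamma_j$ and the Cauchy–Schwarz inequality,
$$(b_j^{\mathsf T}h)^2\le(y^{\mathsf T}L_jy)\sum_a\gamma_j(a)(y_a+\bar y)^2\le4(y^{\mathsf T}L_jy)(\gamma_j^{\mathsf T}h)\le8\,y^{\mathsf T}L_jy.$$
The last step uses $\gamma_j\le2\rho$ and $\rho^{\mathsf T}h=1$. Hence
$$\sum_j\mathbb E\big[(b_j^{\mathsf T}h)^2\big]\le8\,y^{\mathsf T}Ly.\tag{6}$$

Now let $\Phi(\omega)=\sum_a\rho_ah_a\ln h_a$. For $\omega>0$, the vector $h$ is positive on the component of $v$ in the graph of $L$, and zero elsewhere. Since $dh/d\omega=-P^{-1}Lh$, summing over the edges of this component gives
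$$\Phi'(\omega)=-\sum_{\{a,a'\}}|L_{aa'}|\,(h_a-h_{a'})(\ln h_a-\ln h_{a'})\le-4\,y^{\mathsf T}Ly.$$
Here we used $(\xi-\eta)(\ln\xi-\ln\eta)\ge4(\sqrt\xi-\sqrt\eta)^2$ for $\xi,\eta>0$.

We have $\Phi(0)=-\ln\rho_v$, and $\Phi\ge-\ln\rho(V)$ by Jensen's inequality. Therefore $\int_0^\infty y^{\mathsf T}Ly\,d\omega\le\frac14\ln(\rho(V)/\rho_v)$. By (5) and (6), the left side of (4) is at most $4\sum_v\rho_v\ln(\rho(V)/\rho_v)\le4\rho(V)\ln n$. □

## V. RelayRound ALGORITHM

A sampled chain may use the same arc in many of its links. This does no harm, because a cut needs to be crossed by only one link. We therefore measure capacity usage by the *footprint* $\pi$, defined as follows.

- For a plain link, it is the load.
- For a bundle, it is the sum of the footprints of its chains.
- For a chain, it is the coordinatewise maximum of the footprints of its links.

The footprint is at most the load. The two agree on terminal arcs, since only the first link of a chain can touch $\sigma$ and only the last can touch $\tau$. For $S\subseteq V$, let $\delta(S)$ be the set of arcs of $E$ from $S$ to $\bar S=V\setminus S$.

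*Lemma 6 (Cuts):* Consider a relay with footprint $\pi$, and let $\alpha(v)$ and $\beta(v)$ be its loads on $(\sigma,v)$ and $(v,\tau)$. Then $\pi(\delta(S))\ge\min\{\alpha(S),\beta(\bar S)\}$ for every $S\subseteq V$.

*Proof:* Suppose that a vertex set $Z$ contains the start but not the end of an $i$-link or $i$-chain. Then the footprint of that link or chain on the arcs leaving $Z$ is at least $B^i$. This follows by induction: some link of a chain leaves $Z$, and all $B$ chains of a bundle do.

Let the relay have level $i$, so that $\alpha(V)=\beta(V)=B^i$. Its first link ends at a vertex $r\in V$. If $r\notin S$, apply the observation to this link with $Z=S\cup\{\sigma\}$. We get $\alpha(\bar S)+\pi(\delta(S))\ge B^i$, that is, $\pi(\delta(S))\ge\alpha(S)$. If $r\in S$, apply it to the rest of the relay with $Z=S$. We get $\beta(S)+\pi(\delta(S))\ge B^i$, that is, $\pi(\delta(S))\ge\beta(\bar S)$. □

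We next use the scalar Chernoff bound: a sum $X$ of independent $[0,1]$ variables satisfies $\Pr[X\ge R]\le2^{-R}$ whenever $R\ge6\,\mathbb EX$. Let $R$ be the least integer with $R\ge6$ and
$$3dW\big((W+1)B\big)^d\,2^{-R}\le\frac1{2W}.$$
Put $\kappa=R^d$ and $M=\lceil408\,\kappa\ln(8W)\rceil$. For fixed $\varepsilon$, both are polylogarithmic in $W$.

*Lemma 7 (Footprints):* A chain of level at most $d$, drawn as in Lemma 1(II), has footprint at most $\kappa u$ with probability at least $1-1/(2W)$.

*Proof:* Let $q_i$ be the supremum, over all represented points, of the probability that a drawn $i$-chain violates $\pi\le R^iu$. Plain links respect the capacities, so $q_0=0$.

Consider a bundle of level $i$ and an arc $e$ with $u_e>0$. Arcs of capacity zero receive no load. Divide the footprints on $e$ of the $B$ chains by $R^{i-1}u_e$, and truncate them at 1. These variables are independent and have total mean at most 1. So their sum reaches $R$ with probability at most $2^{-R}$.

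A chain has at most $W+1$ links, and $|E^+|\le3W$. Thus $q_i\le(W+1)(Bq_{i-1}+3W2^{-R})$. By induction, $q_i\le3iW((W+1)B)^i2^{-R}\le1/(2W)$. □

**Algorithm 1: RelayRound$(G,D)$**

1. Preprocess $G$ and solve program (1).
2. For each level $i$ with $\theta_i>0$, perform $k_i=\lceil M\theta_i\rceil$ independent trials. In each trial, with probability $M\theta_i/k_i$, draw a relay from $(\theta_i,\ell^i,p^i)$.
3. Discard every relay whose footprint exceeds $\kappa u$ on some arc.
4. Let $H$ be the set of arcs of $E$ that occur in the remaining relays.
5. If $\lambda(H)<W/48$ or $c(H)>8M\cdot\mathrm{LP}$, return to Step 2.
6. Output the original arcs that have at least one half in $H$.

*Theorem 1:* For every fixed $\varepsilon\in(0,1)$, RelayRound runs in expected polynomial time. It outputs an arc set of the original network with maximum flow at least $D/96$ and cost $O(m^{1/3+\varepsilon})\,\mathrm{OPT}(D)$.

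*Proof:* A relay of level $i$ takes $B^i$ units from $\sigma$. So (1c) gives $\sum_i\theta_iB^i\le W^2$, and the number of trials is polynomial. Each relay has size $W^{O(d)}$. We show that the test in Step 5 is passed with probability at least $1/2$.

*Cost.* The expected total price of the drawn relays is $M\cdot\mathrm{LP}$. Hence $c(H)\le8M\cdot\mathrm{LP}$ with probability at least $7/8$.

*Capacities.* Let $\Pi$ be the sum of the footprints of the remaining relays. For $e\in E$, the value $\Pi_e$ is a sum of independent variables in $[0,\kappa u_e]$. By (1b), its mean is at most $Mu_e$. Thus $\Pi_e\le6Mu_e$ for all $e\in E$, except with probability at most $W2^{-6M/\kappa}\le1/8$.

*Cuts.* Let $(\alpha_j,\beta_j)$ be the terminal loads of trial $j$, taken to be zero if the trial leaves no relay. These pairs satisfy the hypotheses of Lemma 5 with the bound $\kappa\rho$.

Let $S$ contain $s$ but not $t$. Without Step 3, constraint (1d) would give $b(S)=MW$. By Lemma 7, the expected total value of the discarded relays is at most $MW^2/(2W)$. Hence $b(S)\ge MW/2$. By Lemmas 5 and 6, with probability at least $3/4$ all such $S$ satisfy
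$$\Pi(\delta(S))\ge\frac{MW}4-51\,\kappa W\ln(8W)\ge\frac{MW}8 .$$

All three events hold together with probability at least $1/2$. Then every $s$–$t$ cut of $H$ has capacity at least $(MW/8)/(6M)=W/48$, and the test is passed.

Undoing the scaling gives a flow of at least $D/96$. Step 6 at most doubles the cost. By Lemma 4, the final cost is $O(MdB^{3/2}W^{1/3}\log W)\,\mathrm{OPT}(D)$. This is $O(m^{1/3+\varepsilon})\,\mathrm{OPT}(D)$, since $B^{3/2}=O(W^{3\varepsilon/4})$. □

*Theorem 2:* For every fixed $\varepsilon\in(0,1)$, HFSS has a randomized polynomial-time $O(m^{1/3+\varepsilon})$-approximation.

*Proof:* Run RelayRound for every power of two $D\le\lambda(E)$, and return the best ratio. If $H^*$ is optimal, one of these values satisfies $D\le\lambda(H^*)<2D$. For it, the output has flow at least $\lambda(H^*)/192$ and cost $O(m^{1/3+\varepsilon})\,c(H^*)$. □

## VI. FIXED-CHARGE FLOW AND NONLINEAR COSTS

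*Theorem 3:* For every fixed $\varepsilon\in(0,1)$, FCF has a randomized polynomial-time $O(m^{1/3+\varepsilon}\log(2D))$-approximation, in both directed and undirected graphs.

*Proof:* Start with $H=\emptyset$. While $\Delta=D-\lambda(H)>0$, compute an integral maximum flow $h$ in $H$ and build the following network. Arcs outside $H$ are unchanged. Each arc $e\in H$ becomes a free forward arc of capacity $u_e-h_e$ and a free reverse arc of capacity $h_e$.

Let $H^*$ be optimal. Since $\lambda(H\cup H^*)\ge D$, the free arcs and the arcs of $H^*\setminus H$ carry a flow of value $\Delta$ in this network. By Theorem 1, we can add arcs of cost $O(m^{1/3+\varepsilon})\,c(H^*)$ to $H$ and increase $\lambda(H)$ by at least $\Delta/96$. As $\Delta$ is an integer, $O(\log(2D))$ iterations suffice.

For undirected graphs, replace each edge $e=\{x,y\}$ by a new arc $(p,p')$ of cost $c_e$ and free arcs $(x,p),(y,p),(p',x),(p',y)$, all of capacity $u_e$. □

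Now suppose that each arc has a nondecreasing cost function $c_e:\{0,\dots,u_e\}\to\mathbb Q_{\ge0}$ with $c_e(0)=0$, computable in polynomial time. We seek an integral $s$–$t$ flow $h$ of value $D$ that minimizes $\sum_ec_e(h_e)$.

*Theorem 4:* For every fixed $\varepsilon\in(0,1)$, this problem has a randomized polynomial-time $O(m^{1/3+\varepsilon}\log(2D))$-approximation.

*Proof:* Let $C^*$ be the optimum. Let $Z$ be the least number such that the capacities $\max\{x:c_e(x)\le Z\}$ admit a flow of value $D$. It can be found by binary search, and $Z\le C^*\le mZ$. If $Z=0$, we are done.

Otherwise, put $z_k=2^kZ/m$ for $0\le k\le\lceil2\log_2m\rceil$. For an arc $e=(v,v')$, let $u_{e,k}=\max\{x:c_e(x)\le z_k\}$ and $u_{e,-1}=0$. Replace $e$ by a path $v\to p_0\to p_1\to\cdots$, whose arc into $p_k$ has cost $z_k$ and capacity $D$. Add a free arc $(p_k,v')$ of capacity $u_{e,k}-u_{e,k-1}$ for each $k$.

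If an optimal flow sends $x>0$ units on $e$, buy the path up to the least $k$ with $c_e(x)\le z_k$. This provides capacity at least $x$ and costs less than $2z_k\le4c_e(x)+2Z/m$. So the FCF instance has optimum at most $6C^*$.

Conversely, suppose that $p_k$ is the last vertex of the path reached by a flow. Then at most $u_{e,k}$ units pass, and their true cost is at most $z_k$, which has been paid. The instance has $O(m\log m)$ arcs, so Theorem 3 with $\varepsilon/2$ finishes the proof. □

## VII. MONEY LAUNDERING DETECTION APPLICATION

*Paths of any length.* Consider a transaction graph with $m$ arcs, whose capacities are the transferred amounts. Disjoint sets of accounts are marked as possible sources and targets. We seek a set $X$ of accounts maximizing the flow from sources to targets inside $X$, divided by $|X|$. Splitting each account into an arc of cost 1 turns this into HFSS with $O(m)$ arcs, so Theorem 2 applies.

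If every transaction goes directly from a source to a target, the problem is a case of HNSN and can be solved exactly. Slightly longer paths already bring back the minimum $k$ union problem from which HNSN was derived.

*Proposition 1:* Suppose that the account problem has a polynomial-time $\alpha$-approximation when every source-to-target path has three transactions. Then there is a polynomial-time $O(\alpha\log(2k))$-approximation for finding the fewest vertices that induce at least $k$ edges in a bipartite graph.

*Proof:* Let the optimum be $k^*\ge2$. We collect edges in rounds. Suppose that $k'>0$ edges are still missing, and delete those already collected. Make the left vertices sources, and direct the edges from left to right with capacity 1. Connect every right vertex to a new account $z$, and connect $z$ to a single new target, all with capacity $k'$.

The optimal vertices still induce at least $k'$ edges, so the best ratio is at least $k'/(k^*+2)\ge k'/(2k^*)$. The approximation thus collects some number $1\le j\le k'$ of edges using at most $2\alpha k^*j/k'$ vertices. Summing over the rounds gives at most $2\alpha k^*(1+\ln k)$ vertices. □

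This is the bipartite case of minimum $k$ union with sets of size two, which is conjectured to require a polynomial ratio [9].

*Temporal graphs.* An account that is active at many times should be paid for only once. We model this by labels.

*Problem 3 (Labeled HFSS):* Each arc carries at most one label, and each label $a$ has a cost $c_a>0$. For a set $X$ of labels, let $\lambda(X)$ be the maximum flow on the arcs that are unlabeled or labeled in $X$. Assuming $\lambda(\emptyset)=0$, find a nonempty $X$ maximizing $\lambda(X)/c(X)$.

HNSN with integer weights is a special case: represent each weighted node $v$ by a separate $s$–$t$ path of capacity $w(v)$ whose arcs are labeled by the neighbors of $v$.

For $m$ transactions with distinct timestamps, create a vertex for each account and each time at which it is active. Connect consecutive vertices of an account by unlabeled arcs of sufficiently large capacity. Represent a transaction by two arcs in series, labeled by its sender and its receiver, with the amount as capacity. Attach $s$ to the first vertex of each source, and the last vertex of each target to $t$, again by large unlabeled arcs. This network has $O(m)$ arcs, and $\lambda(X)$ is the amount that can move inside $X$ in chronological order.

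*Theorem 5:* For every fixed $\varepsilon\in(0,1)$, Labeled HFSS has a randomized polynomial-time $O(m^{2/3+\varepsilon})$-approximation.

*Proof:* Let $X^*$ be optimal, and assume $\lambda(X^*)>0$. By trying powers of two, find $Z$ and $D$ with $c(X^*)\le Z<2c(X^*)$ and $D\le\lambda(X^*)<2D$. Let $m_a$ be the number of arcs labeled $a$.

Buy every label with $m_aZ\ge c_am^{1/3}$. These labels cost at most $\sum_am_aZ/m^{1/3}\le Zm^{2/3}$. Make their arcs and the unlabeled arcs free, and give every other arc the cost of its label.

Each unbought label $a\in X^*$ has $m_a<c_am^{1/3}/Z\le m^{1/3}$. So the arcs available to $X^*$ cost at most $m^{1/3}c(X^*)$. Theorem 1 returns arcs of cost $O(m^{2/3+\varepsilon})\,c(X^*)$ that carry a flow of at least $\lambda(X^*)/192$. Buy their labels as well. □

## VIII. RELATED WORK

*Related Problems:* Goemans et al. [2] gave ratio $O(\min\{m,D\})$ for undirected capacitated network design, and Krumke et al. [3] gave ratio $D$ for directed FCF. Carr et al. [4] introduced knapsack-cover inequalities and obtained a ratio in terms of the largest minimal cut. Chakrabarty et al. [5] showed that this relaxation has a gap linear in the number of vertices, even for one pair. Hajiaghayi et al. [6] obtained better ratios for special cases, including a bipartite version. FCF is Label-Cover-hard to approximate in directed graphs [10], [5] and in undirected graphs [11].

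*Related Techniques:* Recursive solutions of constant depth go back to directed Steiner tree [12], and top-down randomized rounding of such structures appears in [13], [14]. A relay, which collects flow at a vertex and then spreads it, resembles a junction tree [15]. Buying frequent labels first, as in Theorem 5, is an idea from labeled shortest paths [16].

Lemma 5 is related to the sparsification of Eulerian graphs [17]. Here the sampled objects have many entries and exits, and their sampling probabilities are dictated by cost. The entropy inequality used for (4) is standard for Markov chains [18], and a similar heat-kernel argument bounds the localization of electrical flows [19]. To our knowledge, program (1), the unfolding of Section III and Lemma 5 are new.

*Related Applications:* FlowScope [20] and the multi-target version of HNSN [7] score subgraphs of layered transaction graphs. Kosyfaki et al. [21] compute flows in a given temporal network. Jiang et al. [22] study densest flow queries, whose size measure counts the chosen sources and targets. Our objective also charges for the intermediate accounts.

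## IX. CONCLUSION

We extended the ratio objective of HNSN to flows along paths of any length and approximated it within $O(m^{1/3+\varepsilon})$. This gave ratio $O(m^{1/3+\varepsilon}\log(2D))$ for fixed-charge flow and for flows with nondecreasing costs, and ratio $O(m^{2/3+\varepsilon})$ for temporal networks with charges on accounts.

We have no matching lower bounds. The factor $\log(2D)$ makes Theorems 3 and 4 uninformative for very large exponential demands, and we do not know how to remove it. The linear program has size $m^{O(1/\varepsilon)}$, so the results concern approximability and we report no experiments. It would be interesting to determine the best exponents and to find practical algorithms that attain them.
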